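\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\RR}{\mathbb R}
\newcommand{\VV}{\mathbb V}
\newcommand{\cL}{\mathcal L}
\newcommand{\cN}{\mathcal N}
\newcommand{\cK}{\mathcal K}
\newcommand{\fb}{\mathfrak b}
\newcommand{\ff}{\mathfrak f}
\newcommand{\Pb}{\overline P}
\DeclareMathOperator{\Lip}{Lip}

\title{Sharp Penalization Bounds for Stackelberg Mean Field Games\\ with Lipschitz Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

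\begin{document}
\maketitle

\begin{abstract}
The method of Dayan{\i}kl{\i} and Lauri\`ere replaces the equilibrium constraint of a Stackelberg mean field game by a terminal penalty with weight $\nu$. Their convergence theorem concerns uniform limit points of approximate minimizers and gives no rate. We consider models with constant volatility and Lipschitz data that are bounded in the state, and penalties whose growth matches the agents' control cost. We bound the penalized value from above and from below in terms of the principal's value against approximate Nash equilibria. The constants are dimension-free, and no monotonicity, uniqueness or compactness is assumed. This gives necessary and sufficient conditions for convergence, for each algebraic rate up to $1/\nu$, and for exact penalization. For separated Lasry--Lions monotone games the error is $O(1/\nu)$, and this order is optimal. The growth condition cannot be dropped: for separated games with quadratic control cost and no uniform bound on the adapted controls, a quadratic penalty has no effect on the value, and an exponential penalty is needed.
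\end{abstract}

\noindent{\small\textbf{Keywords.} mean field games, Stackelberg equilibrium, penalization, a posteriori estimates}

\smallskip
\noindent{\small\textbf{AMS subject classifications.} 49N80, 91A16, 91A65, 60H10.}

\section{Introduction.}

A regulator who sets a policy for a large population has to anticipate the equilibrium that this policy will produce. In a Stackelberg mean field game (MFG), the regulator, or \emph{principal}, therefore solves an optimization problem constrained by a forward-backward stochastic differential equation (FBSDE). Dayan{\i}kl{\i} and Lauri\`ere~\cite{DL} remove the constraint by running the backward equation forward in time and charging $\nu$ times a penalty for missing its terminal condition. The unknowns are then the policy $\lambda$, the integrand $Z$ and the initial value $Y_0$, and all three can be trained together.

The main theorem of~\cite{DL} (Main result 1) states that a limit point of approximate minimizers, as $\nu\to\infty$, is feasible and approximately optimal. The limit is taken in the supremum norm for all three unknowns, within a class of feedbacks with fixed Lipschitz constants. The theorem does not say whether a limit point exists, whether the optimal values converge, or how large $\nu$ should be. These are the questions studied here.

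\subsection{Literature review.}

\subsubsection{Penalization of equilibrium constraints.}
After~\cite{DL}, the closest result we know is due to Li, Zhang and Zhu~\cite[Theorem 2.4]{LZZ}, who build on~\cite{FRZ}. For a pessimistic leader, finitely many followers and bounded coefficients, they show that a penalized value converges to the limit of the leader's values against $\varepsilon$-equilibria. That theorem gives no rate. Part (i) of our Theorem~\ref{thm:two-sided} is its counterpart for the problem of~\cite{DL}. Guo, Hu and Zhang~\cite{GHZ} study how a pessimistic leader's value depends on $\varepsilon$ in discrete-time MFGs. The passage from an error bound to an exact penalty is classical for programs with equilibrium constraints~\cite{LPR}.

\subsubsection{A posteriori estimates for FBSDEs.}
The terminal mismatch is known to control the error for weakly coupled FBSDEs~\cite{HL}, and for classes of fully coupled McKean--Vlasov FBSDEs~\cite{RSZ,FG}. Residual bounds for the MFG partial differential equations are given in~\cite{SW}. In the opposite direction, Andersson, Andersson and Oosterlee~\cite{AAO} observe numerically that a small quadratic mismatch need not indicate an accurate solution of a linear-quadratic control problem. Our Theorem~\ref{thm:collapse} proves a failure of this kind.

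\subsubsection{Integrability thresholds for backward equations.}
Quadratic backward equations call for exponential moments of the terminal value~\cite{BH}, and subquadratic ones for stretched exponential moments~\cite{FH}. Our growth conditions follow these scales, and we borrow the test function technique described in~\cite{FHT}. Our test functions must also be tangent to the identity at the origin. This is what makes the final estimate linear in the penalty.

\subsection{Contributions and paper structure.}

We work with constant volatility and with Lipschitz data that are bounded in the state (Assumption~\ref{as:data}). Let $V_\nu$ be the penalized value, $V(\varepsilon)$ the principal's best cost against $\varepsilon$-Nash equilibria, and $V=V(0)$. The first three contributions require a penalty that matches the control cost (Assumption~\ref{as:match}). Such a penalty exists for every model we consider.

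First, we prove the two-sided bound
\[
 \inf_{\varepsilon\ge0}\{V(\varepsilon)+\nu\varepsilon/C\}\le V_\nu\le\inf_{0\le\varepsilon\le1}\{V(\varepsilon)+C\sqrt\varepsilon+C\nu\varepsilon\},
\]
and deduce exactly when the method converges, when it has a given algebraic rate up to $1/\nu$, and when it can be made exact. Second, we strengthen the theorem of~\cite{DL}: only the policies need to converge, and only pointwise. Third, for separated monotone games we prove $0\le V-V_\nu\le C/\nu$ on any time horizon, with the same guarantee for the true cost of the computed policy. Fourth, for separated games we show that a penalty growing too slowly leaves the infimum over all adapted controls equal to the unpenalized one. For quadratic costs we find the exact growth threshold.

The linearly growing penalty analyzed in~\cite{DL} matches bounded control costs. Proposition~\ref{prop:original} covers the rest of the setting of~\cite{DL}, with an arbitrarily small loss in the exponent of the monotone rate. We do not study the particle, time or network discretizations.

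Section~\ref{sec:model} sets up the model and Section~\ref{sec:main} contains the main results. Section~\ref{sec:examples} shows that the rate $1/\nu$ is optimal, and that uniqueness of the equilibrium alone gives neither a rate nor convergence. Auxiliary results are proved in the appendix.

\section{Model.}\label{sec:model}

\subsection{Preliminaries and notation.}

Fix $T>0$ and a filtered probability space satisfying the usual conditions. It carries an $m$-dimensional Brownian motion $W$ and an $\mathcal F_0$-measurable initial state $\zeta$ with $\EE|\zeta|^4<\infty$. A constant volatility $\sigma>0$ is normalized to $1$ by rescaling the state. A \emph{flow} is a continuous map $\mu:[0,T]\to(\mathcal P_2(\RR^m),W_2)$, where $W_2$ is the Wasserstein distance. We write
\[
 d(\mu,\mu')=\sup_tW_2(\mu_t,\mu'_t),\qquad \|X\|=\big(\EE\sup_t|X_t|^2\big)^{1/2},\qquad \cL(X)=(\cL(X_t))_{t\le T}.
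\]

We use the following standard fact several times. Let $B(t,x,\mu)$ be a progressively measurable drift with $\EE\int_0^T|B(t,0,\delta_0)|^2dt<\infty$, Lipschitz in $(x,\mu)$ with a deterministic integrable constant $k(t)$. Then $dX'_t=B(t,X'_t,\cL(X'_t))dt+dW_t$, $X'_0=\zeta$, has a unique square-integrable solution. If $X$ solves the same equation with an additional drift $e_t$, Gr\"onwall's inequality gives
\begin{equation}\label{eq:gronwall}
 \|X-X'\|\le \exp\Big(2\int_0^Tk(t)\,dt\Big)\,\Big\|\int_0^T|e_t|\,dt\Big\|_{L^2}.
\end{equation}

\subsection{General setting for the Stackelberg game.}

Fix $L,\kappa>0$. The set of policies $\Lambda$ is any nonempty family of Borel maps $\lambda:[0,T]\times\RR^m\to\RR$ that are $L$-Lipschitz in $x$ and satisfy $|\lambda(t,0)|\le L$. We write $\lambda_k\to\lambda$ if $\lambda_k(t,\cdot)\to\lambda(t,\cdot)$ pointwise for almost every $t$ and for $t=T$. The action set $A$ is a Borel subset of a Euclidean space, and all coefficients are Borel.

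A \emph{strategy} against a policy $\lambda$ and a flow $\mu$ is a progressively measurable pair $(\alpha,X)$, with $\alpha$ valued in $A$, such that
\[
 dX_t=b(t,X_t,\alpha_t,\mu_t;\lambda(t,X_t))\,dt+dW_t,\qquad X_0=\zeta,
\]
and the drift belongs to $L^2(dt\otimes\PP)$. The costs of the agent and of the principal are
\begin{align*}
 J^\lambda(\alpha,X;\mu)&=\EE\Big[\int_0^Tf(t,X_t,\alpha_t,\mu_t;\lambda(t,X_t))\,dt+g(X_T,\mu_T;\lambda(T,X_T))\Big],\\
 J^0(\lambda,X)&=\EE\Big[\int_0^Tf_0(t,\cL(X_t),\lambda(t,X_t))\,dt+g_0(\cL(X_T),\lambda(T,X_T))\Big].
\end{align*}

\begin{definition}
The \emph{gap} of a strategy against $(\lambda,\mu)$ is its cost minus the infimum of $J^\lambda(\cdot\,;\mu)$. We call $(\alpha,X)$ an \emph{$\varepsilon$-equilibrium}, and write $(\alpha,X)\in\cN_\varepsilon(\lambda)$, if it is a strategy against $(\lambda,\cL(X))$ with gap at most $\varepsilon$. We set
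\[
 V(\varepsilon)=\inf\{J^0(\lambda,X):\lambda\in\Lambda,\ (\alpha,X)\in\cN_\varepsilon(\lambda)\},\qquad V=V(0),\qquad V(0+)=\lim_{\varepsilon\downarrow0}V(\varepsilon).
\]
\end{definition}

When equilibria are unique, $V$ is the Stackelberg value of~\cite{DL} for the policy set $\Lambda$. Otherwise the principal selects the equilibrium she prefers.

\begin{assumption}\label{as:data}
The map $a\mapsto b(t,x,a,\mu;\ell)\cdot z+f(t,x,a,\mu;\ell)$ has a Borel minimizer $\hat\alpha(t,x,\mu,z;\ell)$. Let $\fb$ and $\ff$ denote $b$ and $f$ evaluated at $\hat\alpha$, and let $h=\fb\cdot z+\ff$. With $\Delta=|x-x'|+W_2(\mu,\mu')+|\ell-\ell'|$, the following hold.
\begin{enumerate}
\item[(A1)] $|\fb|+|h|\le L$ at $z=0$, and
\begin{align*}
 |\fb(t,x,\mu,z;\ell)-\fb(t,x',\mu',z';\ell')|&\le L\Delta+\kappa|z-z'|,\\
 |h(t,x,\mu,z;\ell)-h(t,x',\mu',z;\ell')|&\le L(1+|z|)\Delta.
\end{align*}
\item[(A2)] $g$ is bounded by $L$ and is $L$-Lipschitz in $(x,\mu,\ell)$.
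\item[(A3)] $f_0$ and $g_0$ are bounded below and $L$-Lipschitz in $(\mu,\ell)$, and $f_0(\cdot,\delta_0,0)$ is integrable.
\end{enumerate}
\end{assumption}

Assumption~\ref{as:data} is in force throughout. Provided the principal's cost is finite, it follows from Assumptions 2.5 and 3.2 of~\cite{DL}, which also give $\ff\le L(1+|z|)$. It further allows $A=\RR^m$, $b=a$ and the control cost $|a|^2/(2\kappa)$, which those assumptions exclude.

Unless stated otherwise, $C$ depends only on $T,L,\kappa$, the penalty function, and the constants in Assumption~\ref{as:match} below. It does not depend on $m$, $\zeta$, $\Lambda$, $\nu$ or the control. For instance,
\begin{equation}\label{eq:J0-lip}
 |J^0(\lambda,X)-J^0(\lambda,X')|\le C\|X-X'\|.
\end{equation}

\subsection{Analysis of the agents' problem.}

We omit the arguments $(t,x,\mu,\ell)$ when they are clear. The function $h$ is concave in $z$ and has the Lipschitz supergradient $\fb$. Hence $\nabla_zh=\fb$ and
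\[
 b(a)\cdot z'+f(a)\ge h(z')\ge h(z)+\fb(z)\cdot(z'-z)-\tfrac\kappa2|z'-z|^2.
\]
Optimizing over $z'$ gives the first of the following bounds. The second is a rearrangement of the last inequality:
\begin{gather}
 b(a)\cdot z+f(a)-h(z)\ge\frac{|b(a)-\fb(z)|^2}{2\kappa},\label{eq:coercive}\\
 0\le D(z,z'):=\fb(z)\cdot z'+\ff(z)-h(z')\le\frac\kappa2|z-z'|^2.\label{eq:D}
\end{gather}
Applying~\eqref{eq:coercive} at the origin shows that $f\ge-L$ and $|\fb|\le L+\sqrt{2\kappa(\ff+L)}$. By Young's inequality,
\begin{equation}\label{eq:D-growth}
 \tfrac12\ff(z)-C\le D(z,z')\le\tfrac32\ff(z)+C\qquad\text{for }|z'|\le R,
\end{equation}
where $R$ is the constant of the next lemma. That lemma collects standard facts in the form we need; compare~\cite[Section 4.4]{CD}. It is proved in Appendix~\ref{app:response}.

\begin{lemma}\label{lem:response}
There is $R=R(T,L,\kappa)$ with the following property. To each policy $\lambda$ and flow $\mu$ one can associate a function $u$, with $u(T,x)=g(x,\mu_T;\lambda(T,x))$ and gradient $v=\nabla_xu$ for $t<T$, such that:
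\begin{enumerate}
\item[(i)] $|u|,|v|\le R$ and $\Lip v(t,\cdot)\le R/\sqrt{T-t}$. If $dX_t=\theta_tdt+dW_t$ with $\theta\in L^2(dt\otimes\PP)$, then
\begin{equation}\label{eq:ito}
 du(t,X_t)=\big[\theta_t\cdot v_t-h(t,X_t,\mu_t,v_t;\lambda(t,X_t))\big]dt+v_t\cdot dW_t,\qquad v_t=v(t,X_t).
\end{equation}
\item[(ii)] The feedback $\hat\alpha(v)$ is optimal against $(\lambda,\mu)$. Let $X^{\lambda,\mu}$ be its state. The gap of any strategy $(\alpha,X)$ equals $\EE\int_0^T[b(\alpha_t)\cdot v_t+f(\alpha_t)-h(v_t)]dt$. If it is at most $\varepsilon$, then
\[
 \EE\int_0^T|b(\alpha_t)-\fb(v_t)|^2dt\le2\kappa\varepsilon,\qquad\|X-X^{\lambda,\mu}\|\le C\sqrt\varepsilon.
\]
\item[(iii)] If $\lambda_k\to\lambda$ and $d(\mu^k,\mu)\to0$, then $(u_k,v_k)\to(u,v)$ pointwise on $[0,T)\times\RR^m$, and $\|X^{\lambda_k,\mu^k}-X^{\lambda,\mu}\|\to0$.
\item[(iv)] All the flows $\cL(X^{\lambda,\mu})$ lie in one $d$-compact set $\cK$, and $\cN_0(\lambda)\ne\emptyset$ for each $\lambda$.
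\end{enumerate}
\end{lemma}

\subsection{The single-level problem.}

Let $\VV$ be the set of controls $\beta=(\lambda,Z,Y_0)$ where $\lambda\in\Lambda$, $Y_0$ is real and $\mathcal F_0$-measurable, and $Z$ is progressively measurable with
\[
 |Z_t|\le K_Z\big(1+|\zeta|+\sup_{s\le t}|W_s|\big)
\]
for some constant $K_Z$. No common bound is placed on $K_Z$. Thus $\VV$ contains the processes generated by all Lipschitz feedbacks of linear growth, whatever their constants. Each $\beta$ determines
\[
 dX^\beta_t=\fb(Z_t)\,dt+dW_t,\quad X^\beta_0=\zeta,\qquad\quad dY^\beta_t=-\ff(Z_t)\,dt+Z_t\cdot dW_t,\quad Y_0^\beta=Y_0.
\]
The omitted arguments are $(t,X_t^\beta,\mu_t^\beta,\lambda(t,X_t^\beta))$, with $\mu^\beta=\cL(X^\beta)$. The agent's action and the terminal mismatch are
\[
 \alpha_t^\beta=\hat\alpha(Z_t),\qquad \xi^\beta=Y_T^\beta-g(X_T^\beta,\mu_T^\beta;\lambda(T,X_T^\beta)).
\]
A \emph{penalty} is a Borel function $P:\RR\to[0,\infty)$ such that $P(0)=0$ and $P(r)/r^2$ is bounded on bounded subsets of $\RR\setminus\{0\}$. Following~\cite{DL}, we define
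\[
 J^0(\beta)=J^0(\lambda,X^\beta),\quad\Pb(\beta)=\EE P(\xi^\beta),\quad J^0_\nu=J^0+\nu\Pb,\quad V_\nu=\inf_{\VV}J^0_\nu.
\]

Let $(u,v)$ be associated with $(\lambda,\mu^\beta)$. Set
\[
 M_t=Y^\beta_t-u(t,X^\beta_t),\qquad w_t=Z_t-v(t,X_t^\beta),\qquad D_t=D(Z_t,v(t,X_t^\beta)).
\]
Lemma~\ref{lem:response} yields the identities on which the proofs rest:
\begin{equation}\label{eq:M}
 dM_t=-D_t\,dt+w_t\cdot dW_t,\qquad M_T=\xi^\beta,\qquad \operatorname{gap}(\beta)=\EE\int_0^TD_t\,dt.
\end{equation}
Here $\operatorname{gap}(\beta)$ is the gap of $(\alpha^\beta,X^\beta)$ against $(\lambda,\mu^\beta)$.

\section{Main theoretical results.}\label{sec:main}

\subsection{Analysis of the penalized value.}

\begin{assumption}[Matching penalty]\label{as:match}
For some $c>0$, one row of the following table holds.
\begin{center}
\begin{tabular}{lll}
\toprule
Case & Control cost & Lower bound on $P(r)/c$\\
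\midrule
(P1) & $\ff\le L$ & $\min(r^2,|r|)$\\
(P2) & $\ff\le L(1+|z|)$ & $\min(r^2,|r|^\rho)$, for some $\rho\in(1,2]$\\
(P3) & $\ff\le L(1+|z|^p)$, $1<p<2$ & $\min(r^2,|r|)+\mathbf 1_{r>1}e^{r^\rho}$, for some $\rho>2-2/p$\\
(P4) & no condition & $e^{\kappa r}-1-\kappa r$\\
\bottomrule
\end{tabular}
\end{center}
\end{assumption}

\begin{theorem}[Main result 1: Two-sided bound]\label{thm:two-sided}
Under Assumptions~\ref{as:data} and~\ref{as:match}, for every $\nu>0$,
\begin{equation}\label{eq:two-sided}
 \inf_{\varepsilon\ge0}\Big\{V(\varepsilon)+\frac{\nu\varepsilon}C\Big\}\le V_\nu\le\inf_{0\le\varepsilon\le1}\big\{V(\varepsilon)+C\sqrt\varepsilon+C\nu\varepsilon\big\}.
\end{equation}
Moreover:
\begin{enumerate}
\item[(i)] $V_\nu\uparrow V(0+)$ as $\nu\to\infty$. Hence $V_\nu\to V$ if and only if $V(0+)=V$.
\item[(ii)] For $\vartheta\in(0,1/2]$, we have $V-V_\nu=O(\nu^{-\vartheta/(1-\vartheta)})$ as $\nu\to\infty$ if and only if $V-V(\varepsilon)=O(\varepsilon^\vartheta)$ as $\varepsilon\to0$.
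\item[(iii)] We have $\inf_\VV\{J^0+\nu\Pb^{1/2}\}=V$ for some finite $\nu$ if and only if $V-V_\nu=O(1/\nu)$.
\end{enumerate}
\end{theorem}

The proof uses two propositions, which are established in Appendix~\ref{app:penalty}. The first is the main estimate.

\begin{proposition}\label{prop:gap}
Under Assumptions~\ref{as:data} and~\ref{as:match}, $\operatorname{gap}(\beta)\le C\Pb(\beta)$ for every $\beta\in\VV$.
\end{proposition}

\begin{proposition}\label{prop:converse}
Suppose Assumption~\ref{as:data} holds, and let $P$ be any penalty. If $(\alpha,X)\in\cN_\varepsilon(\lambda)$ with $0\le\varepsilon\le1$, there is a feedback control $\beta\in\VV$ with policy $\lambda$ such that $\|X^\beta-X\|\le C\sqrt\varepsilon$ and $\Pb(\beta)\le C\varepsilon$.
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{thm:two-sided}]
\textbf{Step 1: The two bounds.} Let $\Pb(\beta)<\infty$ and put $\varepsilon=C\Pb(\beta)$. By Proposition~\ref{prop:gap}, $(\alpha^\beta,X^\beta)\in\cN_\varepsilon(\lambda)$. Hence $J^0_\nu(\beta)\ge V(\varepsilon)+\nu\varepsilon/C$, which is the lower bound. The upper bound follows from Proposition~\ref{prop:converse} and~\eqref{eq:J0-lip}.

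\textbf{Step 2: The limit.} Letting $\varepsilon\downarrow0$ in the upper bound gives $V_\nu\le V(0+)\le V$. For each $\eta>0$, the lower bound gives $V_\nu\ge\min\{V(\eta),\underline J+\nu\eta/C\}$, where $\underline J$ is a lower bound for $J^0$. Let $\nu\to\infty$ and then $\eta\to0$.

\textbf{Step 3: Rates and exactness.} Suppose $V-V(\varepsilon)=O(\varepsilon^\vartheta)$. Since $V(\varepsilon)\ge\underline J$, there is $K$ with $V-V(\varepsilon)\le K\varepsilon^\vartheta$ for all $\varepsilon\ge0$. Thus
\[
 V-V_\nu\le\sup_{\varepsilon\ge0}\{K\varepsilon^\vartheta-\nu\varepsilon/C\}=O(\nu^{-\vartheta/(1-\vartheta)}).
\]
For the converse, take $\nu=\varepsilon^{\vartheta-1}$ in $V-V(\varepsilon)\le V-V_\nu+C\sqrt\varepsilon+C\nu\varepsilon$. This proves (ii).

The infimum in (iii) is at most $V$, by Proposition~\ref{prop:converse} with $\varepsilon=0$. If $V-V_\nu=O(1/\nu)$, then (ii) and Proposition~\ref{prop:gap} give $J^0\ge V-K(C\Pb)^{1/2}$ on $\VV$. The infimum then equals $V$ for $\nu\ge K\sqrt C$. Conversely, if it equals $V$ for some $\nu$, Proposition~\ref{prop:converse} gives $V\le V(\varepsilon)+C(1+\nu)\sqrt\varepsilon$ for $\varepsilon\le1$, and (ii) applies.
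\end{proof}

\begin{remark}
The lower bound holds for the infimum over any subclass of $\VV$, such as a family of Lipschitz neural networks. The whole theorem holds for any subclass that contains the feedback controls of Proposition~\ref{prop:converse}.
\end{remark}

\subsection{Convergence of approximate minimizers.}

\begin{theorem}[Main result 2: Limit points of the policies]\label{thm:limit}
Suppose Assumptions~\ref{as:data} and~\ref{as:match} hold.
\begin{enumerate}
\item[(i)] Let $\nu_k\to\infty$ and $\beta_k=(\lambda_k,Z^k,Y_0^k)\in\VV$. Suppose that $j:=\limsup_kJ^0_{\nu_k}(\beta_k)<\infty$ and $\lambda_k\to\lambda\in\Lambda$. Then there is a feedback control $\beta=(\lambda,Z,Y_0)\in\VV$ with $\xi^\beta=0$ and $J^0(\beta)\le j$ such that, along a subsequence,
\[
 \|X^{\beta_k}-X^\beta\|\to0,\qquad\EE|Y_0^k-Y_0|\to0,\qquad\int_0^T|Z_t^k-Z_t|^2dt\to0\ \text{ in probability}.
\]
In particular, if $\beta_k$ is an $\epsilon_k$-minimizer of $J^0_{\nu_k}$ and $\epsilon_k\to\epsilon$, then $J^0(\beta)\le V+\epsilon$.
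\item[(ii)] If $\Lambda$ is sequentially compact for this convergence, then $V_\nu\uparrow V$ and $V$ is attained.
\end{enumerate}
\end{theorem}

\begin{proof}
\textbf{Step 1: States.} Since $J^0$ is bounded below, $\Pb(\beta_k)\to0$, and so $\operatorname{gap}(\beta_k)\to0$. Write $\mu^k=\mu^{\beta_k}$. By Lemma~\ref{lem:response}(ii), $\|X^{\beta_k}-X^{\lambda_k,\mu^k}\|\to0$. The distance from $\mu^k$ to $\cK$ therefore tends to zero, and $\mu^k\to\mu$ along a subsequence. By Lemma~\ref{lem:response}(iii), $X^{\beta_k}\to X:=X^{\lambda,\mu}$. Hence $\cL(X)=\mu$, and $X$ is an equilibrium state.

Let $(u,v)$ be associated with $(\lambda,\mu)$, and set $Z_t=v(t,X_t)$ and $Y_0=u(0,\zeta)$. Then $X^\beta=X$, and $\xi^\beta=0$ by~\eqref{eq:M}. By~\eqref{eq:J0-lip} and dominated convergence, $J^0(\beta)=\lim J^0(\beta_k)\le j$.

\textbf{Step 2: The other components.} In every row of Assumption~\ref{as:match}, $P(r)$ dominates a positive multiple of $\min(r^2,|r|)$. Hence $\EE|\xi^{\beta_k}|\to0$. By~\eqref{eq:M}, the martingale $M_0^k+\int_0^\cdot w^k\cdot dW$ has terminal value $\xi^{\beta_k}+\int_0^TD^k_tdt$, which tends to zero in $L^1$. So $M_0^k\to0$ in $L^1$. By Doob's inequality, $\int_0^\cdot w^k\cdot dW\to0$ uniformly in probability. These martingales are continuous, so $\int_0^T|w^k_t|^2dt\to0$ in probability.

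Now $Y_0^k=M_0^k+u_k(0,\zeta)$ and $Z_t^k=w_t^k+v_k(t,X_t^{\beta_k})$. Their convergence follows from Lemma~\ref{lem:response}(i) and (iii). The last assertion of (i) follows from $V_\nu\le V$.

\textbf{Step 3: Compact policy sets.} Apply (i) to a subsequence of $1/k$-minimizers of $J^0_k$ whose policies converge. This gives an equilibrium with $V\le J^0(\beta)\le\lim_\nu V_\nu\le V$.
\end{proof}

\subsection{Monotone games.}

We call the game \emph{separated} if $b$ does not depend on $\mu$ and $f=f_1(t,x,a;\ell)+F(t,x,\mu;\ell)$. Then $\fb$ and $\ff-F$ do not depend on $\mu$, and $F$ is $L$-Lipschitz in $\mu$ by (A1). A separated game is \emph{monotone} in the sense of Lasry and Lions~\cite{LL} if
\[
 \int\big(\Phi(x,\mu)-\Phi(x,\mu')\big)\,(\mu-\mu')(dx)\ge0\qquad\text{for all }\mu,\mu'\in\mathcal P_2(\RR^m),
\]
whenever $\Phi(x,\mu)$ is $F(t,x,\mu;\lambda(t,x))$ or $g(x,\mu;\lambda(T,x))$, with $t\in[0,T]$ and $\lambda\in\Lambda$.

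\begin{theorem}[Main result 3: Optimal rate]\label{thm:monotone}
Suppose Assumptions~\ref{as:data} and~\ref{as:match} hold and the game is separated and monotone. Then each $\lambda$ has a unique equilibrium state $X^\lambda$. For all $\beta=(\lambda,Z,Y_0)\in\VV$ and $\nu>0$,
\[
 \|X^\beta-X^\lambda\|\le C\,\Pb(\beta)^{1/2},\qquad\quad 0\le V-V_\nu\le\frac C\nu.
\]
If $J^0_\nu(\beta)\le V+\eta$ with $\eta\ge0$, then
\[
 J^0(\lambda,X^\lambda)\le V+\eta+\frac C\nu,\qquad\quad\Pb(\beta)\le\frac{2\eta}\nu+\frac C{\nu^2}.
\]
Finally, $\inf_\VV\{J^0+\nu\Pb^{1/2}\}=V$ for every $\nu\ge C$.
\end{theorem}

\begin{proof}
\textbf{Step 1: Distance to equilibrium.} We use the uniqueness argument of~\cite{LL}, keeping track of the gap. Take $(\alpha,X)\in\cN_\varepsilon(\lambda)$ and $(\alpha^*,X^*)\in\cN_0(\lambda)$, with flows $\mu$ and $\mu^*$. Both are strategies against either flow. Separation and monotonicity give
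\[
 J^\lambda(\alpha,X;\mu^*)-J^\lambda(\alpha^*,X^*;\mu^*)\le J^\lambda(\alpha,X;\mu)-J^\lambda(\alpha^*,X^*;\mu)\le\varepsilon.
\]
The left side is the gap of $(\alpha,X)$ against $(\lambda,\mu^*)$. By Lemma~\ref{lem:response}(ii), $X^*=X^{\lambda,\mu^*}$ and
\begin{equation}\label{eq:LL}
 \|X-X^*\|\le C\sqrt\varepsilon.
\end{equation}
This proves uniqueness and, with Proposition~\ref{prop:gap}, the first estimate.

\textbf{Step 2: Costs.} Let $x=\Pb(\beta)<\infty$. By~\eqref{eq:J0-lip},
\[
 V\le J^0(\lambda,X^\lambda)\le J^0(\beta)+C\sqrt x\le J^0_\nu(\beta)-\frac{\nu x}2+\frac{C^2}{2\nu}.
\]
The remaining claims follow from this chain and from Proposition~\ref{prop:converse} with $\varepsilon=0$.
\end{proof}

The setting of~\cite{DL} combines the cost in (P2) with the penalty in (P1), but it bounds the growth of $Z$ uniformly. The next result treats this combination. Its proof is in Appendix~\ref{app:penalty}.

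\begin{proposition}\label{prop:original}
Suppose Assumption~\ref{as:data} holds, $\ff\le L(1+|z|)$, and $P(r)\ge c\min(r^2,|r|)$. Fix $L_z$ and consider only controls with $|Z_t|\le L_z(1+|X_t^\beta|)$. For sequences of such controls, Theorem~\ref{thm:limit}(i) holds up to and including its displayed formula. If the game is also separated and monotone, then for each $\eta>0$ there is $C_\eta$ such that
\[
 V\le J^0(\lambda,X^\lambda)\le J^0_\nu(\beta)+C_\eta\nu^{-1+\eta}
\]
for all such controls and all $\nu\ge1$. Here $C_\eta$ may also depend on $L_z$, $m$ and $\EE|\zeta|^4$.
\end{proposition}

For $\epsilon_k$-minimizers within this class, with $\epsilon_k\to\epsilon$, the number $j$ is at most $\epsilon$ plus the cost of any feasible control in the class. So the feasibility and the cost bound of~\cite[Main result 1]{DL} are obtained from pointwise convergence of the policies alone.

\subsection{Necessity of the growth condition.}

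\begin{theorem}[Main result 4: Penalties that grow too slowly]\label{thm:collapse}
Suppose Assumption~\ref{as:data} holds, the game is separated, and the penalty $P$ is nondecreasing on $[0,\infty)$. Suppose also that one of the following holds, with limits taken as $r\to+\infty$:
\begin{enumerate}
\item[(a)] $\liminf P(r)/r=0$;
\item[(b)] $\ff\ge c|z|^p-L$ for some $c>0$ and $p\in(1,2]$, and $\liminf r^{-(2-2/p)}\log(1+P(r))=0$;
\item[(c)] $\fb(z)=\fb(0)-\kappa z$, and $\liminf e^{-\kappa r}P(r)=0$.
\end{enumerate}
Then $V_\nu=\inf_\VV J^0$ for every $\nu>0$.
\end{theorem}

Thus the principal can ignore the equilibrium constraint at no cost, even in a monotone game. The proof adapts the classical doubling strategy: a short gamble near time $T$ moves the accumulated mismatch to a rare event.

\begin{proof}
Fix $\bar\beta=(\lambda,\bar Z,\bar Y_0)\in\VV$, with state $\bar X$ and flow $\bar\mu$. By~\eqref{eq:J0-lip}, it is enough to find controls $\beta$ with policy $\lambda$ for which $\|X^\beta-\bar X\|$ and $\Pb(\beta)$ are arbitrarily small.

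\textbf{Step 1: Construction.} Let $(u,v)$ be associated with $(\lambda,\bar\mu)$. Choose $y>T^{-1/2}$, $r>2y$ and $n\ge1$. Put $\tau=y^{-2}$ and $Y_0=u(0,\zeta)+y$. For a process $Z$ with state $X$, define $w$ and $D$ using this $v$, and set
\[
 M_t=y-\int_0^tD_s\,ds+\int_0^tw_s\cdot dW_s.
\]
The flow enters only through $F$ and $g$. Hence~\eqref{eq:ito} gives
\begin{equation}\label{eq:frozen}
 |\xi^\beta-M_T|\le L(1+T)\|X-\bar X\|\qquad\text{almost surely.}
\end{equation}
We define $Z$ in three stages.
\begin{enumerate}
\item Use $\bar Z$ until $\varrho$, the earlier of $T-\tau$ and the first exit time of $M$ from $(0,2y)$.
\item Use $v(t,X_t)$ from $\varrho$ to $T-\tau$. This keeps $M$ constant.
\item From $T-\tau$ on, use $v(t,X_t)+n\mathbf e_1$ until $M$ leaves $(0,r)$, and $v(t,X_t)$ afterwards. Here $\mathbf e_1$ is the first coordinate vector.
\end{enumerate}
Each stage is a well-posed SDE, since $\fb$ does not depend on the flow. The resulting control is in $\VV$. It satisfies $M_{T-\tau}\le2y$ and $0\le M\le r$.

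\textbf{Step 2: The state changes little.} We have $\EE\int_{T-\tau}^TD_tdt=\EE[M_{T-\tau}-M_T]\le2y$. By~\eqref{eq:coercive} and the Cauchy--Schwarz inequality,
\[
 \EE\Big(\int_\varrho^T|\fb(Z_t)-\fb(v_t)|\,dt\Big)^2\le4\kappa y\tau,
\]
because the integrand vanishes before $T-\tau$. Also $|\fb(v_t)-\fb(\bar Z_t)|\le\kappa(R+|\bar Z_t|)$, where all drifts are evaluated at $X_t$. So~\eqref{eq:gronwall} gives
\[
 \|X-\bar X\|\le\delta_y:=Cy^{-1/2}+C\Big(\EE\int_\varrho^T(R+|\bar Z_t|)^2dt\Big)^{1/2}.
\]
The number $\delta_y$ does not depend on $r$ or $n$. Up to time $\varrho$, the process $M-y$ agrees with a continuous process that does not depend on $y$. Hence $\varrho\to T$ almost surely and $\delta_y\to0$ as $y\to\infty$. For large $y$, \eqref{eq:frozen} now yields
\begin{equation}\label{eq:gamble}
 \Pb(\beta)\le C\delta_y^2+\big(C+P(r+1)\big)\,\PP(M_T>0).
\end{equation}

\textbf{Step 3: The gamble rarely fails.} Fix $y$. We show that the last term of~\eqref{eq:gamble} can be made arbitrarily small. On $\{0<M_T<r\}$ we have $w=n\mathbf e_1$ throughout $(T-\tau,T)$. It\^o's formula for $(r-M)^2$ gives $\EE\int_{T-\tau}^T|w_t|^2dt\le r^2$, so
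\[
 \PP(0<M_T<r)\le\frac{r^2}{n^2\tau}.
\]
In case (a), $M$ is a supermartingale, and so $\PP(M_T=r)\le2y/r$. In case (c), $D=\kappa|w|^2/2$ and $e^{\kappa M}$ is a bounded martingale, and so $\PP(M_T=r)\le e^{\kappa(2y-r)}$. In both cases, first choose $r$ large using the assumption on $P$, and then choose $n$ large.

In case (b), take $n=r^{1/p}$. By~\eqref{eq:D-growth}, there is $c'>0$ such that $D_t\ge c'r$ during the gamble, once $r$ is large. With $\gamma=2c'r^{1-2/p}$, the process $e^{\gamma M}$ is a supermartingale on $[T-\tau,T]$. For large $r$ this gives
\[
 \PP(M_T=r)\le e^{-\gamma(r-2y)}\le\exp(-c'r^{2-2/p}).
\]
On $\{0<M_T<r\}$ we have $n(W^1_T-W^1_{T-\tau})\ge c'r\tau-2y\ge c'r\tau/2$ for large $r$. This event has probability at most $\exp(-c'^2\tau r^{2-2/p}/8)$. By the assumption on $P$, the last term of~\eqref{eq:gamble} tends to zero along a sequence $r\to\infty$.

In each case, letting $y\to\infty$ completes the proof.
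\end{proof}

\begin{corollary}\label{cor:threshold}
Let $P$ be a penalty that is nondecreasing on $[0,\infty)$ and satisfies $P(r)\ge c\min(r^2,|r|)$ for some $c>0$. Consider the separated games satisfying Assumption~\ref{as:data} with $A=\RR^m$, $b=a$, $f_1=|a|^2/(2\kappa)$ and sequentially compact $\Lambda$. Then $V_\nu\to V$ for all these games if and only if $\liminf_{r\to+\infty}e^{-\kappa r}P(r)>0$.
\end{corollary}

\begin{proof}
If the limit inferior is positive, (P4) holds and Theorem~\ref{thm:limit}(ii) applies. Otherwise Theorem~\ref{thm:collapse}(c) applies. Take $\zeta=0$, $F=g=f_0=0$ and $g_0=-\int\sin x_1\,\mu(dx)$. Then $V=0$, while a small constant drift in the first coordinate gives $J^0<0$.
\end{proof}

Parts (a) and (b) likewise show that the exponents $1$ in (P1)--(P2) and $2-2/p$ in (P3) cannot be lowered. We do not settle the endpoint values of $\rho$ in (P2) and (P3).

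\section{Examples.}\label{sec:examples}

Throughout this section, $m=T=1$, $\zeta=0$, $b=a$, $f=a^2/2$, $f_0=0$ and $g_0(\mu)=-\int\sin x\,\mu(dx)$. There is a single policy unless stated otherwise.

\subsection{Rates with a compact action set.}

Let $A=[-1,1]$, and let $P$ satisfy (P1). The penalty analyzed in~\cite{DL} is one such choice. Put $s_0=\EE\sin^2W_1$, and let $c(\mu)$ be the projection of $s_0^{-1}\int\sin x\,\mu(dx)$ onto $[-\frac12,\frac12]$. Take a Lipschitz function $\chi$ on this interval with $|c-\chi(c)|\le\frac12$, and define
\[
 g(x,\mu)=-\log\big(1+[c(\mu)-\chi(c(\mu))]\sin x\big).
\]
Assumption~\ref{as:data} holds. For $|c|\le\frac12$, the function
\[
 u_c(t,x)=-\log\big(1+ce^{-(1-t)/2}\sin x\big)
\]
solves $\partial_tu+\frac12\partial_{xx}u-\frac12(\partial_xu)^2=0$ and satisfies $|\partial_xu_c|\le1$. The action $-\partial_xu_c$ is therefore optimal for the terminal cost $u_c(1,\cdot)$. By Girsanov's theorem, its terminal law has density $1+c\sin x$ with respect to the standard Gaussian law, and so $\EE\sin X_1=s_0c$.

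It follows that equilibria correspond to the zeros of $\chi$. In each example below the only zero is $0$, so the equilibrium is unique and $V=0$. The feedback $Z=\partial_xu_c$ with $Y_0=0$ gives $Y_1=u_c(1,X_1)$, and hence $|\xi|\le2|\chi(c)|$. Thus
\begin{equation}\label{eq:example}
 V-V_\nu\ge s_0c-C\nu\chi(c)^2,\qquad|c|\le\tfrac12,
\end{equation}
where $C$ depends only on $P$. These feedbacks are uniformly bounded and uniformly Lipschitz, so the examples also apply to the control class of~\cite{DL} when its constant $L_z$ is large enough.

\paragraph{Example 1: the rate $1/\nu$ is optimal.}
For $\chi(c)=c$ we have $g=0$, and the game is monotone. Optimizing~\eqref{eq:example} gives $V-V_\nu\ge s_0^2/(4C\nu)$ for large $\nu$.

\paragraph{Example 2: uniqueness gives no rate.}
Let $\omega:[1,\infty)\to(0,\infty)$ be continuous and strictly decreasing to zero, and put $c_\nu=2\omega(\nu)/s_0$. The formula $k(c_\nu)=\omega(\nu)/\sqrt\nu$ defines a positive increasing function on $(0,c_1]$, which we extend by a constant to the right. Let $\chi$ be odd, with $\chi(c)=\int_0^c\min(1,k(s))\,ds$ for $c\ge0$. Then $\chi(c_\nu)\le k(c_\nu)$ for large $\nu$, and~\eqref{eq:example} gives
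\[
 V-V_\nu\ge2\omega(\nu)-C\omega(\nu)^2\ge\omega(\nu)\qquad\text{for large }\nu.
\]
So the convergence in Theorem~\ref{thm:limit}(ii) can be arbitrarily slow.

\paragraph{Example 3: uniqueness does not give convergence.}
Let $\Lambda$ consist of the constants $\ell\in(0,\frac12]$. Let $g$ depend on the policy through $\chi_\ell(c)=c\,[(c-\frac14)^2+\min(\ell^2,\frac14)]$. Every policy has a unique equilibrium. Taking $c=\frac14$ and $\ell\to0$ in~\eqref{eq:example} gives $V-V_\nu\ge s_0/4$ for all $\nu$.

\subsection{Quadratic cost and feedback controls.}

The controls in the proof of Theorem~\ref{thm:collapse} depend on the path. The failure can also occur with smooth feedbacks. Let $A=\RR$ and $g=0$, so that $V=0$. Suppose that $\liminf_{r\to\infty}e^{-r}P(r)=0$, as is the case for $P(r)=r^2$.

Let $I$ be a compact interval centered at $\pi/2$. Let $G:\RR\to[0,r]$ be smooth, equal to $0$ on $I$, and equal to $r$ outside the $\delta$-neighborhood of $I$. Put
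\[
 u(t,x)=-\log\EE e^{-G(x+W_{1-t})},\qquad Z=\partial_xu,\qquad Y_0=u(0,0).
\]
This feedback is bounded and Lipschitz. By It\^o's formula and Girsanov's theorem, $\xi=G(X_1)$ and
\[
 J^0_\nu(\beta)=\frac{\EE\big[(-\sin W_1+\nu P(G(W_1)))\,e^{-G(W_1)}\big]}{\EE e^{-G(W_1)}}.
\]
Let $\delta\to0$, then let $r\to\infty$ along a sequence with $e^{-r}P(r)\to0$, and finally shrink $I$. The right side tends to $-1$. So for every $\nu$, the infimum over smooth bounded feedbacks is $-1$. In Theorem~\ref{thm:monotone}, the penalty $e^r-1-r$ gives an error of at most $C/\nu$ for the same game.

\section{Conclusion.}

Under Assumptions~\ref{as:data} and~\ref{as:match}, the penalization error is determined, up to constants and a term of order $1/\nu$, by how much the principal gains when the agents are slightly suboptimal. Compactness of the policy set makes the error vanish. In separated games, monotonicity gives the optimal order $1/\nu$. For quadratic control costs without a uniform bound on $Z$, the penalty has to grow exponentially.

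These statements concern global infima and near-minimizers. They do not describe the behavior of gradient descent on a fixed architecture. It would be useful to know how the sampling error of an exponential penalty should be balanced against $\nu$, and whether the two-sided bound survives common noise.

\appendix
\section{Auxiliary proofs.}

\subsection{Best responses.}\label{app:response}

\begin{proof}[Proof of Lemma~\ref{lem:response}]
Let $S_t\phi(x)=\EE\phi(x+W_t)$. For bounded $\phi$ we have $\nabla S_t\phi(x)=t^{-1}\EE[\phi(x+W_t)W_t]$. Testing against a unit vector gives
\begin{equation}\label{eq:heat}
 |\nabla S_t\phi|\le t^{-1/2}(S_t\phi^2)^{1/2},\qquad\Lip(\nabla S_t\phi)\le t^{-1/2}\Lip\phi.
\end{equation}
We also have $|\nabla S_t\phi|\le\Lip\phi$. None of these bounds depends on $m$.

\textbf{Step 1: A truncated equation.} Put $L'=L(1+L)$ and $R_0=(1+L')e^{L'T}$. Let $\pi$ be the projection onto the ball of radius $R_0$, and define
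\[
 G(x)=g(x,\mu_T;\lambda(T,x)),\qquad H(t,x,z)=h(t,x,\mu_t,\pi z;\lambda(t,x)).
\]
The function $G$ is $L'$-Lipschitz. The function $H$ is bounded, $(L+\kappa R_0)$-Lipschitz in $z$, and $L'(1+|\pi z|)$-Lipschitz in $x$. On bounded Borel vector fields, consider
\[
 \Gamma v(t)=\nabla S_{T-t}G+\int_t^T\nabla S_{s-t}\big[H(s,\cdot,v(s,\cdot))\big]ds.
\]
By~\eqref{eq:heat}, $\Gamma$ has Lipschitz constant $C\gamma^{-1/2}$ for the norm $\sup_{t,x}e^{-\gamma(T-t)}|v(t,x)|$. It is a contraction for large $\gamma$. Also,
\[
 \Lip\Gamma v(t)\le\frac{L'}{\sqrt{T-t}}+C\int_t^T\frac{1+\Lip v(s)}{\sqrt{s-t}}\,ds.
\]
Splitting the integral at $\tau/2$ shows that $\int_0^\tau e^{-\gamma s}(s(\tau-s))^{-1/2}ds\le C(\gamma\tau)^{-1/2}$. So for large $\gamma$ and $N$, depending only on $T,L,\kappa$, the map $\Gamma$ preserves the closed set
\[
 \big\{v:\ \Lip v(t)\le Ne^{\gamma(T-t)}(T-t)^{-1/2}\text{ for all }t<T\big\}.
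\]
Its fixed point $v$ lies in this set. Define $u(t)=S_{T-t}G+\int_t^TS_{s-t}[H(s,\cdot,v(s,\cdot))]ds$. Then $u$ is bounded and $\nabla u=v$.

For $\delta>0$, the function $u_\delta=S_\delta u$ is Lipschitz in time and has bounded continuous spatial derivatives. For almost every $t$ it satisfies
\[
 \partial_tu_\delta+\tfrac12\Delta u_\delta+S_\delta[H(t,\cdot,v(t,\cdot))]=0.
\]
Apply It\^o's formula to $u_\delta$ and let $\delta\to0$. Dominated convergence gives~\eqref{eq:ito}, with $H$ in place of $h$, from any initial time and state.

\textbf{Step 2: The truncation is inactive.} Apply that formula on $[t,T]$ to $x+W_s-W_t$ and to $x'+W_s-W_t$, and subtract. Let $\delta G$ and $\delta v_s$ be the differences of $G$ and $v$ along the two paths. Then
\[
 u(t,x)-u(t,x')=\delta G+\int_t^T(c_s\cdot\delta v_s+r_s)\,ds-\int_t^T\delta v_s\cdot dW_s,
\]
where $c$ is bounded and $|r_s|\le L'(1+\|v(s)\|_\infty)|x-x'|$. Removing $c$ by Girsanov's theorem and taking expectations gives
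\[
 \|v(t)\|_\infty\le L'+L'\int_t^T(1+\|v(s)\|_\infty)\,ds.
\]
By Gr\"onwall's inequality, $|v|\le R_0$. This proves (i).

\textbf{Step 3: Verification.} For any strategy, \eqref{eq:ito} gives
\[
 J^\lambda(\alpha,X;\mu)-\EE u(0,\zeta)=\EE\int_0^T[b(\alpha_t)\cdot v_t+f(\alpha_t)-h(v_t)]\,dt.
\]
The integrand is nonnegative. It vanishes for the feedback $\hat\alpha(v)$, whose state equation is well posed by (i). The bounds in (ii) follow from~\eqref{eq:coercive} and~\eqref{eq:gronwall}.

\textbf{Step 4: Stability and existence.} Let $\bar v=\limsup_k|v_k-v|$, which is bounded. Subtract the fixed point equations and use~\eqref{eq:heat} with the reverse Fatou lemma. This gives
\[
 \bar v(t,x)\le C\int_t^T(s-t)^{-1/2}\big(S_{s-t}[\bar v(s,\cdot)^2](x)\big)^{1/2}ds.
\]
The weighted norm of Step 1 shows that $\bar v=0$. Then $u_k\to u$ by dominated convergence. The optimal drifts are uniformly bounded, converge pointwise for almost every $t$, and share an integrable Lipschitz bound. Hence~\eqref{eq:gronwall} proves (iii).

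The optimal drifts are bounded by $L+\kappa R$. For a large constant $K$, all the flows $\cL(X^{\lambda,\mu})$ therefore belong to
\[
 \cK=\Big\{\mu:\ \int|x|^4\mu_t(dx)\le K\text{ and }W_2(\mu_s,\mu_t)^2\le K|t-s|\text{ for all }s,t\Big\}.
\]
This set is convex, and it is compact by the Arzel\`a--Ascoli theorem. On $\cK$, the topology of $d$ agrees with that of the uniform Kantorovich--Rubinstein norm. By (iii) and Schauder's theorem, $\mu\mapsto\cL(X^{\lambda,\mu})$ has a fixed point. This proves (iv).
\end{proof}

\subsection{Penalty estimates.}\label{app:penalty}

\begin{proof}[Proof of Proposition~\ref{prop:gap}]
We may assume $\Pb(\beta)<\infty$, and we write $\xi=\xi^\beta$. Then $\xi\in L^1$. By~\eqref{eq:M}, $M_0\in L^1$ and $\operatorname{gap}(\beta)=\EE[M_0-\xi]$. It suffices to prove
\begin{equation}\label{eq:goal}
 \EE[M_0\mathbf 1_E]\le\EE\big[(\xi+CP(\xi))\mathbf 1_E\big]
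\end{equation}
for $E=\{|\zeta|+|M_0|\le n\}\in\mathcal F_0$, with $C$ independent of $n$.

On $E$, the process $|w|$ is bounded by a multiple of $1+\sup_t|W_t|$. Hence $\mathbf 1_E\int_0^T|w_t|^2dt$ has a finite exponential moment of some positive order. So does $\mathbf 1_E\sup_t|M_t|$, by the exponential martingale inequality and the bound $0\le D_t\le\kappa|w_t|^2/2$.

\textbf{Step 1: Case (P4).} The integrand $\kappa w\mathbf 1_E$ satisfies Novikov's condition on all sufficiently short intervals. Its stochastic exponential is therefore a martingale~\cite[Corollary 3.5.14]{KS}. By~\eqref{eq:D} and~\eqref{eq:M},
\[
 e^{\kappa\xi}\ge e^{\kappa M_0}\exp\Big(\kappa\int_0^Tw_t\cdot dW_t-\frac{\kappa^2}2\int_0^T|w_t|^2dt\Big).
\]
Thus $\EE[e^{\kappa\xi}\mathbf 1_E]\ge\EE[e^{\kappa M_0}\mathbf 1_E]\ge\EE[(1+\kappa M_0)\mathbf 1_E]$, which gives~\eqref{eq:goal}.

\textbf{Step 2: Reduction to a test function.} In each other case we construct $\psi\in C^{1,2}([0,T]\times\RR)$, with $|\psi(t,r)|\le C\exp(C|r|^q)$ for some $q<1$, such that
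\begin{equation}\label{eq:ends}
 \psi(0,r)\ge r,\qquad\psi(T,r)\le r+CP(r).
\end{equation}
We also require, for every $r$ and every value $(w,D)$ taken by $(w_t,D_t)$, that
\begin{equation}\label{eq:generator}
 \partial_t\psi+\tfrac12|w|^2\partial_{rr}\psi-D\,\partial_r\psi\ge0.
\end{equation}
Then $\psi(t,M_t)\mathbf 1_E$ is a local submartingale whose absolute value has an integrable supremum. It is therefore a submartingale, and~\eqref{eq:ends} gives~\eqref{eq:goal}. Below, $a(t)=a_0e^{Bt}$, and $B>0$ is chosen last.

\textbf{Step 3: Cases (P1) and (P2).} Put $\rho=1$ in case (P1). Define
\[
 \phi(r)=(1+r^2)^{\rho/2}-1,\qquad\psi(t,r)=r+a(t)\phi(r),\qquad a_0=\max(1,6\kappa).
\]
The function $\phi$ is convex and comparable to $\min(r^2,|r|^\rho)$, so~\eqref{eq:ends} holds. The left side of~\eqref{eq:generator} is
\[
 Ba\phi+\tfrac12a\phi''|w|^2-(1+a\phi')D.
\]
Let $r_0=\min(1,1/(12\kappa))$. For $|r|\le r_0$ we have $\phi''\ge1/3$ and $|\phi'|\le2r_0$. Hence $a\phi''\ge\kappa(1+a|\phi'|)$, and~\eqref{eq:generator} follows from~\eqref{eq:D}.

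Now let $|r|>r_0$. In case (P1), \eqref{eq:D-growth} gives $D\le C$, and $|\phi'|\le1$. The term $Ba\phi\ge Ba\phi(r_0)$ then dominates for large $B$. In case (P2), \eqref{eq:D} and~\eqref{eq:D-growth} together give $D\le C|w|$. By Young's inequality and $a\ge1$,
\[
 (1+a|\phi'|)D\le\tfrac12a\phi''|w|^2+Ca\,\frac{(1+|\phi'|)^2}{\phi''}.
\]
Since $\phi''\ge\rho(\rho-1)(1+r^2)^{\rho/2-1}$, the last fraction is at most $C\phi$ for $|r|>r_0$. A large $B$ again gives~\eqref{eq:generator}.

\textbf{Step 4: Case (P3).} Let $q=2-2/p\in(0,1)$ and $a_0=2\kappa/q$. Define
\[
 U(r)=\begin{cases}(1+r)^q-1,&r\ge0,\\ qr,&r<0,\end{cases}\qquad\quad\psi(t,r)=\int_0^re^{a(t)U(s)}ds.
\]
Then $\psi\ge r$. The difference $\psi(T,r)-r$ is at most $Cr^2$ for $|r|\le1$, at most $|r|$ for $r<-1$, and at most $re^{a(T)(1+r)^q}$ for $r>1$. Since $\rho>q$, this proves~\eqref{eq:ends}.

We have $\partial_t\psi\ge0$, $\partial_r\psi>0$ and $\partial_{rr}\psi=aU'\partial_r\psi$. For $r\le1$ we have $aU'\ge aq/2\ge\kappa$, so~\eqref{eq:generator} follows from~\eqref{eq:D}.

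Let $r>1$. By~\eqref{eq:D-growth}, $D\le C(1+|w|^p)$. Moreover $aU'(r)\ge2\kappa(1+r)^{q-1}$ and $(1-q)p/(2-p)=1$. Young's inequality therefore gives
\begin{equation}\label{eq:young}
 D-\tfrac12aU'(r)|w|^2\le C+C(aU'(r))^{-p/(2-p)}\le Cr,
\end{equation}
with $C$ independent of $B$. For $s\in[r/2,r]$ we have $U(s)\ge U(r)/2\ge rU'(r)/2\ge rU'(s)/4$. We also have $a(U(r)-U(r/2))\ge aU'(r)r/2\ge\kappa/2$. Hence
\[
 \partial_t\psi=Ba\int_0^rUe^{aU}ds\ge\frac{Br}4\big(e^{aU(r)}-e^{aU(r/2)}\big)\ge\frac{B(1-e^{-\kappa/2})}4\,r\,\partial_r\psi.
\]
Together with~\eqref{eq:young}, this proves~\eqref{eq:generator} for large $B$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:converse}]
Let $\mu=\cL(X)$, and let $(u,v)$ be associated with $(\lambda,\mu)$. Solve
\[
 dX'_t=\fb\big(t,X'_t,\mu'_t,v(t,X'_t);\lambda(t,X'_t)\big)dt+dW_t,\qquad X_0'=\zeta,\quad\mu'=\cL(X').
\]
Set $Z_t=v(t,X'_t)$ and $Y_0=u(0,\zeta)$, so that $X^\beta=X'$. By Lemma~\ref{lem:response}(ii), $X$ solves the same equation with an additional drift $e$ satisfying $\EE\int_0^T|e_t|^2dt\le2\kappa\varepsilon$. Hence $d(\mu,\mu')\le\|X-X'\|\le C\sqrt\varepsilon$ by~\eqref{eq:gronwall}. Formula~\eqref{eq:ito} along $X'$ gives, with the policy argument omitted,
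\[
 \xi^\beta=g(X'_T,\mu_T)-g(X'_T,\mu'_T)+\int_0^T\big[h(t,X'_t,\mu_t,Z_t)-h(t,X'_t,\mu'_t,Z_t)\big]dt.
\]
Since $|Z|\le R$, we obtain $|\xi^\beta|\le C\sqrt\varepsilon$ almost surely. As $\varepsilon\le1$, it follows that $\Pb(\beta)\le C\varepsilon$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:original}]
Here constants may also depend on $L_z$, $m$ and $\EE|\zeta|^4$. Let $x=\Pb(\beta)<\infty$ and $\xi=\xi^\beta$. Subtracting $\EE[\xi\mid\mathcal F_0]$ from $Y_0$ does not change the gap. It replaces the mismatch by
\[
 \tilde\xi=\xi-\EE[\xi\mid\mathcal F_0]=(M_T-M_0)-\EE[M_T-M_0\mid\mathcal F_0].
\]
The bound on $Z$ gives $\EE\sup_t|X_t^\beta|^4\le C$. Since $D_t\le C(1+|w_t|)$, the Burkholder--Davis--Gundy inequality gives $\EE|\tilde\xi|^4\le C$. Jensen's inequality for $\sqrt{1+r^2}-1$ gives $\EE\min(\tilde\xi^2,|\tilde\xi|)\le Cx$.

Fix $\delta\in(0,1/3]$ and put $\rho=1+3\delta$. By H\"older's inequality,
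\[
 \EE\big[|\tilde\xi|^\rho\mathbf 1_{|\tilde\xi|>1}\big]\le\big(\EE[|\tilde\xi|\mathbf 1_{|\tilde\xi|>1}]\big)^{1-\delta}\big(\EE|\tilde\xi|^4\big)^\delta\le Cx^{1-\delta}.
\]
Apply Proposition~\ref{prop:gap} to the modified control, with the penalty $\min(r^2,|r|^\rho)$. We obtain
\[
 \operatorname{gap}(\beta)\le C_\delta(x+x^{1-\delta}).
\]
The construction of the limit in Theorem~\ref{thm:limit}(i) used Assumption~\ref{as:match} only to show that $\operatorname{gap}(\beta_k)\to0$ and $\EE|\xi^{\beta_k}|\to0$. Both still hold. In the monotone case, \eqref{eq:LL} and~\eqref{eq:J0-lip} give, for $\nu\ge1$,
\[
 J^0(\lambda,X^\lambda)-J^0_\nu(\beta)\le C_\delta\big(x^{1/2}+x^{(1-\delta)/2}\big)-\nu x\le C'_\delta\,\nu^{-(1-\delta)/(1+\delta)}.
\]
Taking $\delta$ small completes the proof.
\end{proof}

\end{document}
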